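# Noninteractive Locally Private Learning of Linear Models in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Smith and Xu showed that linear models with a Lipschitz convex loss can be learned under noninteractive local differential privacy from a number of users linear in the dimension $p$, provided that data and parameters lie in Euclidean balls. We ask which powers of $p$ can occur for an arbitrary norm and its dual.

The answer is a dichotomy. For every sequence of norms, either $p^{1+o(1)}$ users are necessary and sufficient for the hinge loss at every fixed small excess risk $\alpha$, or the exponent of $p$ grows at least like $\alpha^{-1/10}$. The first case occurs exactly when the inner product can be approximated by a Hilbert space factorization of size $p^{o(1)}$. The upper bound then covers all Lipschitz losses.

For unconditional norms, large cubes are the only obstruction, and the exponent in the second case is $\Theta(1/\alpha)$. In particular, the dependence on $p$ is linear for every $\ell_q$ with $1<q<\infty$, while $\ell_1$ and $\ell_\infty$ require $p^{\Theta(1/\alpha)}$ users.

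## 1. Introduction

Many useful predictors are trained on records that their owners would rather not disclose. Differential privacy (Dwork et al., 2006) limits what training can reveal about any one record. In its central model, a trusted curator sees the raw data. In its local model (LDP), every player randomizes her record before it leaves her device.

A local protocol is noninteractive if each player sends one report that does not depend on the other reports. Such protocols are the easiest to deploy. Optimization is difficult for them, because the reports are written before any candidate solution is known. This paper studies how that difficulty depends on the geometry of the problem.

**Problem Setting.** Let $X=(\mathbb R^p,\|\cdot\|)$ be a normed space with unit ball $\mathcal B$, and let the constraint set $\mathcal C$ be the unit ball of the dual space $X^*$. A record is a pair $(x,y)\in\mathcal B\times[-1,1]$, and its loss at $w\in\mathcal C$ is $f(y\langle w,x\rangle)$. For a distribution $\mathcal P$ of records, put
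$$L_{\mathcal P}(w)=\mathbb E f(y\langle w,x\rangle),\qquad \mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{w'\in\mathcal C}L_{\mathcal P}(w').$$
Empirical risk is defined in the same way from a fixed dataset.

Our main example is the hinge loss $h(z)=[\frac12-z]_+$, normalized as in Wang, Smith and Xu (2019). We write $n_X(\alpha,\epsilon)$ for the least number of players with which a noninteractive $\epsilon$-LDP protocol achieves $\mathbb E\,\mathrm{Err}_{\mathcal P}\le\alpha$ for the hinge loss and every $\mathcal P$.

With interaction, geometry has a limited effect. By John's theorem, a linear change of variables gives $\|x\|_2\le1$ and $\|w\|_2\le\sqrt p$. The gradient method of Duchi, Jordan and Wainwright (2013) therefore needs only $O(p^2/\epsilon^2\alpha^2)$ players in every norm. Without interaction, the basic positive result is Euclidean.

**Theorem 1 (Wang, Smith and Xu, 2019).** *Let $X=\ell_2^p$, and let $f$ be convex and 1-Lipschitz. There is a noninteractive $(\epsilon,\delta)$-LDP protocol with expected excess empirical risk $\alpha$ that uses $\tilde O(d^{6d}C^dp/(\epsilon^{4d+4}\alpha^2))$ players, where $d=O(\alpha^{-3})$.*

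The important feature of this bound is that the exponent of $p$ does not depend on $\alpha$. Rescaling does not carry this feature to other norms. For $\ell_4$ data, it replaces $\alpha$ by $\alpha p^{-1/4}$, and the bound becomes exponential in a power of $p$.

**Our Contributions.** This leads to the following question.

> *For which norms is the sample complexity linear in $p$? Are there norms for which it is a polynomial of some other fixed degree, such as $p^2$, at every accuracy?*

We first treat unconditional norms, that is, norms invariant under sign changes of the coordinates. A single integer $N=N(X)\le2p$, which measures the largest cube in $X$ or $X^*$, controls the problem. Theorem 13 shows that
$$N^{c/\alpha}\le\epsilon^2n_X(\alpha,\epsilon)\le p\,N^{C/\alpha},$$
where the lower bound holds when $N\ge\alpha^{-2}$. For $\ell_q^p$ it gives such bounds whenever $p\ge\alpha^{-2}$, uniformly in $q$.

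We then turn to all norms. Our main result, Theorem 17, says that the exponent of $p$ either equals one for all small $\alpha$ or lies between $\Omega(\alpha^{-1/10})$ and $O(1/\alpha)$. It also gives an exact criterion for the first case. In particular, the second question has a negative answer.

The main step is a direct product theorem inside a single normed space. A general space need not contain independent copies of a hard instance, so the copies have to be averaged together. This creates cross terms that swamp the signal. We cancel them in the Fourier domain while keeping the hardness of $k$ copies, at an accuracy that is only polynomially small in $k$.

## 2. Related Work

Smith, Thakurta and Upadhyay (2017) began the study of interaction in locally private convex optimization. Zheng, Mou and Wang (2017) used polynomial approximation for smooth generalized linear losses. Wang, Smith and Xu (2019) extended the method to Lipschitz convex losses; see also Wang, Gaboardi, Smith and Xu (2020). Dagan and Feldman (2020) proved that exponential dependence on a power of $1/\alpha$ is unavoidable in Euclidean space. Table 1 compares these bounds with ours.

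| Source | Geometry | Loss | Players, for constant $\epsilon$ |
|---|---|---|---|
| Wang, Smith and Xu | $\ell_2$ | Lipschitz convex | at most $p\exp(\tilde O(\alpha^{-3}))$ |
| Dagan and Feldman | $\ell_2$ | a constructed convex loss | at least $\exp(\Omega(\alpha^{-0.19}))$ |
| Theorem 13 | $\ell_q$, $1\le q\le\infty$ | hinge | between $e^{cQ/\alpha}$ and $p\,e^{CQ/\alpha}$ |
| Theorem 13 | unconditional, $N\ge\alpha^{-2}$ | hinge | between $N^{c/\alpha}$ and $pN^{C/\alpha}$ |
| Theorem 17 | arbitrary | hinge | $p^{1+o(1)}$, or exponent $\alpha^{-\Theta(1)}$ |

*Table 1. Here $Q=\min\{\max(q,q/(q-1)),\log p\}$. Lower bounds assume that $p$ is large enough in terms of $\alpha$. Our upper bounds hold for all 1-Lipschitz losses.*

The geometry has precedents outside privacy. Our criterion is a quantitative relative of uniform curvature, which Pisier (2010) studied following a question of Lafforgue. Dimension-free approximate factorization of the inner product in $\ell_q$ and in uniformly convex lattices is implicit in the interpolation theory of Pisier (1979, 2010). Lemma 11 is an explicit version for powers of the inner product. Andoni, Błasiok and Filtser (2023) showed that cubes govern the one-way communication cost of estimating the inner product in a symmetric norm.

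The closest work in method is that of Edmonds, Nikolov and Ullman (2020) and Edmonds, Nikolov and Pitassi (2022). They characterize noninteractive query release and agnostic binary classification by approximate factorization norms. Algorithm 1 is their mechanism applied to nets. Lemma 8 uses their information bound and their idea of turning a dual witness into two oppositely labelled distributions. Two things are added here. First, we make those distributions have incompatible hinge minimizers over the whole dual ball. Second, we determine how the factorization norm of a nonlinear function of $\langle w,x\rangle$ depends on the norm.

## 3. Preliminaries

**Assumption 1.** Throughout, $p\ge2$, $0<\epsilon\le1$, $0<\alpha\le1/8$, and $f$ is 1-Lipschitz on $[-1,1]$. Replacing $x$ by $yx$, we regard a record as a point of $\mathcal B$. The letters $c,C$ denote positive absolute constants.

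**Differential privacy in the local model.**

**Definition 2.** A randomizer $R$ is $\epsilon$-LDP if $\Pr[R(x)\in E]\le e^\epsilon\Pr[R(x')\in E]$ for all records $x,x'$ and events $E$. In a noninteractive protocol, each player independently applies such a randomizer, and the server computes a point of $\mathcal C$ from the reports. The randomizers may differ between players and may depend on public randomness.

**Factorization norms.** For a finite real matrix $K$, let $\gamma_2(K)$ be the least $G$ such that $K_{uv}=\langle\psi_u,\phi_v\rangle$ for Hilbert space vectors with $\|\psi_u\|_2\le G$ and $\|\phi_v\|_2\le1$. This is a norm, and tensor products show that it is submultiplicative under entrywise products. Its dual norm is denoted by $\gamma_2^*$.

For a complex matrix $M$, put
$$\operatorname{disc}(M)=\max\Big|\sum_{u,v}M_{uv}\,g(u)g'(v)\Big|,$$
where $g,g'$ range over complex functions of modulus at most 1. Identifying $\mathbb C$ with $\mathbb R^2$ shows that $\operatorname{disc}(M)\le\gamma_2^*(M)$ for real $M$.

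**Definition 3.** For $F:\mathcal C\times\mathcal B\to\mathbb R$, let $\gamma_2^\rho(F)$ be the least $G$ such that, on every finite subset $W\times V$, the function $F$ is entrywise within $\rho$ of a matrix with $\gamma_2\le G$. Put
$$\Gamma_X(\rho)=\gamma_2^\rho(\langle w,x\rangle).$$

The maps $\psi,\phi$ need not be linear. John's theorem gives $\Gamma_X(\rho)\le\sqrt p$.

**Lemma 4 (Lee, Shraibman and Špalek, 2008).** *For real matrices, $\gamma_2^*(M\otimes M')=\gamma_2^*(M)\gamma_2^*(M')$.*

**Polynomials and approximation.**

**Lemma 5 (Jackson's theorem).** *If $f(0)=0$ and $d\ge2$, there is a polynomial $P$ of degree at most $d$ with $|f-P|\le2/d$ on $[-1,1]$. The absolute values of its coefficients sum to at most $6\cdot3^d$.*

For the last claim, note that $|P|\le2$, so its Chebyshev coefficients are at most 4 in absolute value. The $j$-th Chebyshev polynomial has absolute coefficient sum at most $3^j$, by its recurrence. Constants do not affect excess risk, so we assume $f(0)=0$ in upper bounds.

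**Lemma 6 (Paturi, 1992, in dual form).** *There is $c_0>0$ such that, for every odd $m$, some $\Psi:\{\pm1\}^m\to\mathbb R$ satisfies, for uniform $\zeta$,*
$$\mathbb E|\Psi(\zeta)|=1,\qquad \mathbb E\big[\Psi(\zeta)\mathbf 1\{\textstyle\sum_l\zeta_l<0\}\big]\ge\frac13,\qquad \hat\Psi(S)=0\ \text{ for }|S|<c_0m.$$

## 4. Main Results

### 4.1 A Protocol and a Lower Bound for Hinge Loss

We begin with two tools that apply to every norm. The first turns a factorization into a protocol.

---

**Algorithm 1: Factorization-LDP**

*Input:* $(\alpha/16)$-nets $W\subset\mathcal C$ and $V\subset\mathcal B$, in their respective norms, with $|W|\le(48/\alpha)^p$. Euclidean vectors with $\|\phi(x)\|_2=1$ and $\|\psi(w)\|_2\le G$ such that $|\langle\psi(w),\phi(x)\rangle-f(\langle w,x\rangle)|\le\alpha/8$ on $W\times V$.

1. Player $i$ rounds her record to $\bar x_i\in V$ and draws a standard Gaussian vector $g_i$.
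2. She sets $b_i=\operatorname{sgn}\langle g_i,\phi(\bar x_i)\rangle$, flips it with probability $1/(1+e^\epsilon)$, and sends $(g_i,b_i)$.
3. The server returns a minimizer over $W$ of
$$\hat L(w)=\frac{\sqrt{\pi/2}}{n\tanh(\epsilon/2)}\sum_{i=1}^nb_i\langle g_i,\psi(w)\rangle.$$

---

**Lemma 7.** *Let $G\ge\max\{1,\gamma_2^{\alpha/8}(f(\langle w,x\rangle))\}$. Algorithm 1 is noninteractive and $\epsilon$-LDP. Its expected excess risk, empirical or population, is at most $\alpha$ when $n\ge CG^2p\log(1/\alpha)/(\alpha\epsilon)^2$.*

**Proof of Lemma 7.** The input exists by Definition 3, with one extra coordinate to make $\phi(x)$ a unit vector. The Gaussian is independent of the record and the bit is a randomized response, which gives privacy.

For unit $\phi$ we have $\mathbb E[\operatorname{sgn}\langle g,\phi\rangle\langle g,\psi\rangle]=\sqrt{2/\pi}\,\langle\psi,\phi\rangle$. So $\mathbb E\hat L(w)$ is within $3\alpha/16$ of the risk of $w$. The function $\hat L$ is an average of independent subgaussian variables with parameter $O(G/\epsilon)$. Hence the expected excess risk is at most
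$$\frac{7\alpha}{16}+2\,\mathbb E\max_{w\in W}|\hat L(w)-\mathbb E\hat L(w)|\le\frac{7\alpha}{16}+\frac{CG}{\epsilon}\sqrt{\frac{p\log(48/\alpha)}n}.\qquad\blacksquare$$

For lower bounds we reserve two directions. One places the data near the corner of the hinge, and the other carries a sign that the learner must recover. By Auerbach's lemma, there are $e_0,e_1\in\mathcal B$ and $e_0^*,e_1^*\in\mathcal C$ with $\langle e_i^*,e_j\rangle=\mathbf 1\{i=j\}$. For an unconditional norm, we take multiples of the first two coordinate vectors. Let $\mathcal B_0\subset\mathcal B$ consist of the points annihilated by $e_0^*,e_1^*$, and let $\mathcal C_0\subset\mathcal C$ consist of those that annihilate $e_0,e_1$.

**Lemma 8.** *Let $w_u\in\mathcal C_0$ and $x_v\in\mathcal B_0$ be finite families, and put $z_{uv}=\langle w_u,x_v\rangle$. Let $M$ be a real matrix with $\sum|M_{uv}|\le1$ and $\operatorname{disc}(M)\le\eta$. Suppose that, for some $s\in[-1,1]$, $\sigma\in(0,1]$ and $\beta>0$,*
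$$\Big|\sum_{u,v}M_{uv}\mathbf 1\{z_{uv}<s\}\Big|-\sum_{u,v}|M_{uv}|\mathbf 1\{|z_{uv}-s|<\sigma\}\ge\beta.\tag{1}$$
*Then $\epsilon^2n_X(\alpha,\epsilon)\ge\beta^2/(6\eta)$ for every $\alpha\le\sigma\beta/384$.*

**Proof of Lemma 8.** Scaling $M,\beta,\eta$ up by a common factor only strengthens the conclusion, so assume $\sum|M_{uv}|=1$. Negate $M$ if necessary so that the first sum in (1) is positive. Put $\pi_u=\sum_v|M_{uv}|$ and discard zero rows.

*The distributions.* For $\tau\in\{-1,0,1\}$, define
$$\xi(v,\tau)=\tfrac34e_0+\tfrac18x_v+\tfrac\tau8e_1\in\mathcal B.$$
Fix $u$ and draw $v$ with probability $|M_{uv}|/\pi_u$. For $b\in\{-1,0,1\}$, let $\Lambda_b(w)$ be the expected hinge loss of the record $\xi(v,b\operatorname{sgn}M_{uv})$, and put
$$w^b=\big(\tfrac23-\tfrac s{48}\big)e_0^*+\tfrac18w_u+\tfrac{b\sigma}8e_1^*\in\mathcal C.$$
Then
$$\Lambda_b(w^b)=\tfrac1{64}\,\mathbb E_v[s-z_{uv}-b^2\sigma\operatorname{sgn}M_{uv}]_+.$$

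The vector $\nabla_u=-\mathbb E_v[\mathbf 1\{z_{uv}<s\}\xi(v,0)]$ is a subgradient of $\Lambda_0$ at $w^0$. It lies in $\mathcal B$ and is annihilated by $e_1^*$. For $b=\pm1$, let $\mathcal P_{u,b}$ output $\xi(v,b\operatorname{sgn}M_{uv})$ with probability $1/3$ and the point $\nabla_u/2$ otherwise. The hinge loss of the latter point is affine on $\mathcal C$, so the risk is
$$L_b(w)=\tfrac13\big(\Lambda_b(w)-\langle w,\nabla_u\rangle+1\big).$$

*The minimizers conflict.* By convexity,
$$\tfrac12\big(\Lambda_1(w)+\Lambda_{-1}(w)\big)\ge\Lambda_0(w)\ge\Lambda_0(w^0)+\langle w-w^0,\nabla_u\rangle.$$
Comparing $L_b(w)$ with $L_b(w^b)$, we get for every $w\in\mathcal C$
$$\mathrm{Err}_{\mathcal P_{u,1}}(w)+\mathrm{Err}_{\mathcal P_{u,-1}}(w)\ge2\Delta_u,\qquad \Delta_u=\tfrac13\big(\Lambda_0(w^0)-\Lambda_1(w^1)\big).$$

For $\tau=\pm1$, the difference $[s-z]_+-[s-z-\sigma\tau]_+$ equals $\sigma\tau\mathbf 1\{z<s\}$ when $|z-s|\ge\sigma$, and is always within $\sigma$ of that value. So (1) gives $\sum_u\pi_u\Delta_u\ge\sigma\beta/192$. Also $|\Delta_u|\le\sigma/192$.

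Consider a protocol with error $\alpha$, and let $\mathrm{TV}_u$ be the total variation distance between its transcripts under $\mathcal P_{u,1}$ and $\mathcal P_{u,-1}$. Integrating against the common part of the two output laws gives $\alpha\ge\Delta_u(1-\mathrm{TV}_u)$. Averaging over $u$ and using $\alpha\le\sigma\beta/384$, we obtain
$$\sum_u\pi_u\mathrm{TV}_u\ge\beta/2.\tag{2}$$

*The reports are close.* Fix the public randomness and one player. Let $q(r\mid x)\in[e^{-\epsilon},e^\epsilon]$ be the density of her report with respect to its law on the record $0$. Her report densities under the two distributions differ by
$$D_u(r)=\frac1{3\pi_u}\sum_vM_{uv}\big(q(r\mid\xi(v,1))-q(r\mid\xi(v,-1))\big).$$
The bracket does not depend on $u$ and has absolute value at most $3\epsilon$. Thus $|D_u(r)|\le\epsilon$ and $\sum_u\pi_u|D_u(r)|\le\epsilon\eta$.

Both densities are at least $1/e$. So the $\chi^2$ divergence, and hence the KL divergence, is at most $e\epsilon^2\eta$ on average over $u$. KL divergence adds over players. Pinsker's and Jensen's inequalities give $\sum_u\pi_u\mathrm{TV}_u\le\sqrt{en\epsilon^2\eta/2}$. Together with (2), this proves the lemma. $\blacksquare$

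### 4.2 Sample Complexity for Unconditional Norms

In this subsection $X$, and hence $X^*$, is unconditional. We write $x_S$ for the restriction of $x$ to a set $S$ of coordinates.

**Definition 9.** Let $\kappa_k(X)$ be the maximum of $\frac1k\sum_{j=1}^k\|x_{S_j}\|$ over $x\in\mathcal B$ and disjoint, possibly empty, sets $S_1,\dots,S_k$. Let $N=N(X)$ be the least $k$ for which both $\kappa_k(X)\le\frac12$ and $\kappa_k(X^*)\le\frac12$.

Since $\kappa_1=1$ and $\kappa_k\le p/k$, we have $2\le N\le2p$. Grouping $kl$ sets into $k$ groups shows that $\kappa_{kl}\le\kappa_k\kappa_l$. Put $\theta=1/(2\log_2N)$.

The next lemma lets a player weight her coordinates in a way that suits every $w$ at once. It is a quantitative form of the Nikishin–Maurey change of density (see Maurey, 1974).

**Lemma 10.** *For every $x\in\mathcal B$ there is a probability vector $a$, positive on the support of $x$, such that*
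$$\sum_{i:\,x_i\ne0}|w_ix_i|^{1+\theta}a_i^{-\theta}\le12\qquad\text{for all }w\in\mathcal C.$$
*The same holds with the roles of $\mathcal B$ and $\mathcal C$ exchanged.*

**Proof of Lemma 10.** Products, maxima and inequalities of vectors are coordinatewise. Start from $u^0=0$ and set $u^k=\max(u^{k-1},|w^kx|)$, where $w^k\in\mathcal C$ maximizes the gain $\|(|wx|-u^{k-1})_+\|_1$. The gains are nonincreasing. Assigning each coordinate to an index that attains the maximum shows that $\|u^k\|_1\le k\kappa_k$. So the gain at step $k+1$ is at most $\kappa_k$.

For $v^j=u^{N^j}$ with $j\ge1$, it follows that
$$\|v^j\|_1\le(N/2)^j,\qquad \|(|wx|-v^j)_+\|_1\le2^{-j}\quad\text{for all }w\in\mathcal C.$$
By the first bound, there is a probability vector $a\ge\sum_{j\ge1}N^{-j}v^j$. By the second, $a_i=0$ forces $x_i=0$.

Fix $w$ and write $t_i=|w_ix_i|$, so that $\sum t_i\le1$. If $t_i>2N^ja_i$, then $t_i\le2(t_i-v^j_i)$. These coordinates therefore have total $t$-mass at most $2^{1-j}$. Since $N^\theta=\sqrt2$ and $2^\theta\le\sqrt2$,
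$$\sum_it_i(t_i/a_i)^\theta\le(2N)^\theta+\sum_{j\ge1}2^{1-j}(2N^{j+1})^\theta\le2+4\sum_{j\ge1}2^{-j/2}<12.\qquad\blacksquare$$

**Lemma 11.** *For all $k\ge1$ and $\rho\in(0,1)$, we have $\gamma_2^\rho(\langle w,x\rangle^k)\le(12^k/\rho)^{2\log_2N}$.*

**Proof of Lemma 11.** Let $a=a(x)$ and $b=b(w)$ be given by Lemma 10, and let $T=(12^k/\rho)^{1/\theta}$. For $I=(i_1,\dots,i_k)\in[p]^k$, write $x^I=\prod_lx_{i_l}$, and similarly for other vectors. Let $(\mathbf e_I)$ be orthonormal.

The functions $H(s)=s^{-1}\mathbf 1_{[0,s^2]}$, for $s>0$, are unit vectors in $L^2(\mathbb R)$. They satisfy $\langle H(s),H(t)\rangle=\min(s/t,t/s)$. Summing over nonzero terms, define
$$\phi(x)=\sum_I\operatorname{sgn}(x^I)\sqrt{a^I}\;\mathbf e_I\otimes H\Big(\frac{|x^I|}{\sqrt{a^I}}\Big),\qquad \psi(w)=T\sum_I\operatorname{sgn}(w^I)\sqrt{b^I}\;\mathbf e_I\otimes H\Big(\frac{T\sqrt{b^I}}{|w^I|}\Big).$$
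Then $\|\phi(x)\|_2\le1$ and $\|\psi(w)\|_2\le T$. With $r_i=|w_ix_i|/\sqrt{a_ib_i}$,
$$\langle\psi(w),\phi(x)\rangle=\sum_Iw^Ix^I\min\{1,(T/r^I)^2\}.$$
This differs from $\langle w,x\rangle^k$ by at most
$$\sum_{I:\,r^I>T}|w^Ix^I|\le T^{-\theta}\Big(\sum_i|w_ix_i|r_i^\theta\Big)^k\le T^{-\theta}12^k=\rho.$$
The second inequality is Cauchy–Schwarz applied to the two bounds of Lemma 10. $\blacksquare$

For the lower bound we use the pattern matrix method of Sherstov (2011). Let $m$ be odd, let $B\ge2$, and put $U=\{\pm1\}^{m\times B}$ and $V=([B]\times\{\pm1\})^m$. For $u\in U$ and $v=(i_l,\tau_l)_{l\le m}\in V$, set $\zeta_l(u,v)=\tau_lu_{l,i_l}$.

**Lemma 12.** *Suppose that one of $\mathcal B_0,\mathcal C_0$ contains vectors indexed by $U$, and the other contains vectors indexed by $V$. Suppose that their inner products are $\frac\lambda m\sum_l\zeta_l(u,v)$ for some $\lambda\in[\frac14,1]$. Then $\epsilon^2n_X(\alpha,\epsilon)\ge B^{c_0m/2}/54$ for $\alpha\le1/(4608m)$.*

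**Proof of Lemma 12.** Put $M_{uv}=\Psi(\zeta(u,v))/(|U||V|)$, with $\Psi$ from Lemma 6. For uniform $(u,v)$ the vector $\zeta$ is uniform, so $\sum|M_{uv}|=1$. Every inner product has absolute value at least $1/(4m)$. Thus (1) holds for $M$, or for its transpose, with $s=0$, $\sigma=1/(4m)$ and $\beta=1/3$.

For $g$ on $U$ with $|g|\le1$,
$$\mathbb E_u[g(u)\Psi(\zeta(u,v))]=\sum_S\hat\Psi(S)\,\hat g(\{(l,i_l):l\in S\})\prod_{l\in S}\tau_l.$$
Take the squared modulus and average, first over the signs $\tau_l$ and then over the indices $i_l$. Each Fourier coefficient of $g$ arises from at most one $S$, with probability $B^{-|S|}$. Since $|\hat\Psi(S)|\le1$, Parseval's identity bounds the average by $B^{-c_0m}$. Hence $\operatorname{disc}(M)\le B^{-c_0m/2}$, and Lemma 8 applies. $\blacksquare$

**Theorem 13.** *There is an absolute $\alpha_0>0$ such that the following hold for $\alpha\le\alpha_0$ and every unconditional $X$.*

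1. *For every 1-Lipschitz $f$, Algorithm 1 achieves expected excess risk $\alpha$ with $pN^{C/\alpha}/\epsilon^2$ players.*
2. *If $N\ge\alpha^{-2}$, then $\epsilon^2n_X(\alpha,\epsilon)\ge N^{c/\alpha}$.*
3. *Let $X=\ell_q^p$ with $1\le q\le\infty$ and $p\ge\alpha^{-2}$. Put $\bar q=\max(q,q/(q-1))$ and $Q=\min(\bar q,\log p)$. Then*
$$e^{cQ/\alpha}\le\epsilon^2n_X(\alpha,\epsilon)\le p\,e^{CQ/\alpha}.$$

**Proof of Theorem 13.** For item 1, take $P$ from Lemma 5 with $d=\lceil32/\alpha\rceil$. Approximate each power in $P(\langle w,x\rangle)$ by Lemma 11 with $\rho=\alpha/(96\cdot3^d)$. The total error is at most $\alpha/8$, so
$$\gamma_2^{\alpha/8}(f(\langle w,x\rangle))\le6\cdot3^d(12^d/\rho)^{2\log_2N}=N^{O(1/\alpha)}.$$
Now apply Lemma 7.

For the lower bounds, let $m$ be the largest odd integer not exceeding $1/(4608\alpha)$.

For item 2, minimality of $N$ gives $\kappa_{N-1}>1/2$ for $X$ or for $X^*$. Lemma 12 is symmetric, so assume this holds for $X$. Then some $x\in\mathcal B$ has at least $(N-1)/3$ disjoint restrictions of norm at least $1/4$. Discard the at most two restrictions that meet the first two coordinates.

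With $B=\lfloor\sqrt N\rfloor$, at least $mB$ restrictions remain. Label $mB$ of them as $x^{l,i}$, and choose $w^{l,i}\in\mathcal C$ supported inside the support of $x^{l,i}$ with $\langle w^{l,i},x^{l,i}\rangle=1/4$. The vectors
$$x_u=\sum_{l,i}u_{l,i}x^{l,i}\in\mathcal B_0,\qquad w_v=\frac1m\sum_l\tau_lw^{l,i_l}\in\mathcal C_0$$
satisfy Lemma 12 with $\lambda=1/4$, which proves item 2. The points $x_u$ form the cube mentioned in the introduction.

For item 3, Hölder's inequality gives $\kappa_k(\ell_q)\le k^{-1/q}$. So $N\le\min(\lceil2^{\bar q}\rceil,2p)$, and item 1 gives the upper bound. For the lower bound, put $B=\lfloor\min(2^{\bar q},\sqrt p)\rfloor$, so that $mB\le p-2$. On $mB$ coordinates other than the first two, consider
$$(mB)^{-1/\bar q}\,u\qquad\text{and}\qquad m^{1/\bar q-1}\sum_l\tau_l\mathbf e_{l,i_l}.$$
These are unit vectors in $\ell_{\bar q}$ and in its dual, respectively. Lemma 12 applies with $\lambda=B^{-1/\bar q}\ge1/2$, and $\log B\ge cQ$. $\blacksquare$

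**Remark 14.** Items 1 and 2 also hold for unitarily invariant matrix norms, such as the Schatten norms, with $N$ computed from the symmetric norm of the singular values. The lower bound uses diagonal matrices.

For the upper bound, write singular value decompositions $x=\sum_ix_iE_i$ and $w=\sum_jw_jF_j$. In Lemma 11, use the rank-one matrices $E_i,F_j$ in place of signed coordinate vectors. The sum that controls the error becomes
$$\sum_{i,j}|\langle E_i,F_j\rangle|\,(x_iw_j)^{1+\theta}(a_ib_j)^{-\theta/2}.$$
By Cauchy–Schwarz, the matrix $|\langle E_i,F_j\rangle|$ is doubly substochastic. By Birkhoff's theorem, the sum is at most its largest value along a permutation. That value is at most 12, as before, because the norm is symmetric.

### 4.3 Extension to General Norms

A general norm has no distinguished coordinates, so we use $\Gamma_X$ in place of $N$. We first show that a small $\Gamma_X$ makes the sample complexity nearly linear, from above and from below.

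**Lemma 15.** *For every norm,*
$$\frac{p}{1500\,\Gamma_X(1/16)^2}-\frac{\ln(19p)}4\le\epsilon^2n_X(\alpha,\epsilon)\le p\,\big(2+\Gamma_X(\alpha/32)\big)^{C/\alpha}.$$
*The upper bound holds for every 1-Lipschitz loss.*

**Proof of Lemma 15.** For the upper bound, approximate $\langle w,x\rangle$ within $\alpha/32$ as in Definition 3, and divide by $1+\alpha/32$. The resulting matrix $K$ has entries in $[-1,1]$ and error at most $\alpha/16$. Apply the polynomial of Lemma 5 entrywise, with $d=\lceil32/\alpha\rceil$. Then $P(K)$ is within $\alpha/8$ of the loss, and
$$\gamma_2(P(K))\le6\cdot3^d\max\{1,\Gamma_X(\alpha/32)\}^d.$$
Lemma 7 gives the bound.

For the lower bound, take a protocol with $n$ players and error at most $1/8$. Suppose that all records equal $x/2$, where $\|x\|=1$. The excess risk is then $\frac12(1-\langle w,x\rangle)$, so the output satisfies $\langle w,x\rangle\ge1/2$ with probability at least $1/2$.

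Let $\mu$ be the law of the output when all records are $0$. Privacy bounds the KL divergence from the former law to $\mu$ by $n\epsilon(e^\epsilon-1)\le2n\epsilon^2$. By data processing,
$$\mu\{w:\langle w,x\rangle\ge1/2\}\ge\delta:=\tfrac14e^{-4n\epsilon^2}\qquad\text{for every unit vector }x.$$

A volume argument gives $V\subset\mathcal B$ of size $2^p$ with pairwise distances greater than $1/2$. Draw $\lceil2p/\delta\rceil$ independent points from $\mu$. Since $4^pe^{-2p}<1$, some outcome $W$ has the following property: for all distinct $x,x'\in V$, there is $w\in W$ with $\langle w,x-x'\rangle>1/4$.

Factor the inner product on $W\times V$ with error $1/16$, scaled so that $\|\psi(w)\|_2\le1$ and $\|\phi(x)\|_2\le\Gamma:=\Gamma_X(1/16)$. We encode each $x\in V$ by perceptron updates. Start from $a=0$. While some $w\in W$ has $|\langle\psi(w),\phi(x)-a\rangle|>1/16$, add $\pm\psi(w)/16$ to $a$, using the sign of that inner product. Each update decreases $\|\phi(x)-a\|_2^2$ by at least $1/256$, so there are at most $256\Gamma^2$ updates.

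The final $a$ determines every $\langle w,x\rangle$, $w\in W$, to within $1/8$. It therefore determines $x$. Counting encodings gives
$$2^p\le(2|W|+1)^{256\Gamma^2}\le\big(19p\,e^{4n\epsilon^2}\big)^{256\Gamma^2}.$$
Taking logarithms finishes the proof. $\blacksquare$

The next lemma is the main step. It shows that a large $\Gamma_X$ is paid many times over.

**Lemma 16.** *Let $\rho\in(0,1)$, and let $k\ge32/\rho$ be an integer. There is a constant $C_{k,\rho}$ such that every norm with $\Gamma_X(\rho)\ge C_{k,\rho}$ satisfies*
$$\epsilon^2n_X(\alpha,\epsilon)\ge\Gamma_X(\rho)^k/C_{k,\rho}\qquad\text{for all }\alpha\le c\rho^8k^{-10}.$$

**Proof of Lemma 16.** Put $G=\Gamma_X(\rho)/2$, which we may assume is at least 2. Set
$$\rho_1=\frac\rho9,\qquad t=\frac1{4k},\qquad m=\Big\lceil\frac{128k^3}{\rho_1^2}\Big\rceil,\qquad \omega=tm^2,\qquad \delta=16^{-m-3},\qquad J=4^{1/\delta^2}.$$
These six parameters depend only on $k$ and $\rho$, and $\omega=O(k^5/\rho^4)$. We will construct a matrix of discrepancy $O_{k,\rho}(G^{-k})$ that correlates with $e^{\mathrm i\omega\langle w,x\rangle}$.

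*Step 1: one hard instance.* There are finite sets $W\subset\mathcal C$ and $V\subset\mathcal B$ on which no matrix within $\rho$ of $\langle w,x\rangle$ has $\gamma_2\le G$. A separating hyperplane gives a real matrix $M$ with $\sum|M_{wx}|=1$ and
$$\sum_{w,x}M_{wx}\langle w,x\rangle>G\gamma_2^*(M)+\rho.$$
The left side is at most 1, so $\gamma_2^*(M)\le1/G$.

Let $\Pi x=x-\sum_{j=0}^1\langle e_j^*,x\rangle e_j$, a projection of norm at most 3. Put
$$\tilde x=\Pi x/3\in\mathcal B_0,\qquad \tilde w=\Pi^\top w/3\in\mathcal C_0,\qquad K(w,x)=\langle\tilde w,\tilde x\rangle.$$
The matrix $\langle w,x\rangle-9K(w,x)=\sum_j\langle w,e_j\rangle\langle e_j^*,x\rangle$ has $\gamma_2\le2$. From now on, draw $(w,x)$ with probability $|M_{wx}|$, and write $\chi=\operatorname{sgn}M_{wx}$. Since $G\ge2$, we obtain $\mathbb E[\chi K]\ge\rho_1$.

*Step 2: splitting the phase.* Let $Y=\chi e^{-\mathrm itK}$. We use the energy increment argument behind the weak regularity lemma of Frieze and Kannan (1999).

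Start with the trivial partition of $W\times V$, and let $Y_0$ be the conditional expectation of $Y$ given the current partition. Suppose that some rectangle $W'\times V'$ satisfies
$$\big|\mathbb E[(Y-Y_0)\overline{Y_0}\,\mathbf 1_{W'\times V'}]\big|>\delta.$$
Split each cell into four rectangles using $W'$ and $V'$. The function $\overline{Y_0}\mathbf 1_{W'\times V'}$ has modulus at most 1 and is measurable for the new partition. So the conditional expectation moves by more than $\delta$ in $L^2$, and $\mathbb E|Y_0|^2$ increases by more than $\delta^2$. Since $\mathbb E|Y_0|^2\le1$, the process stops with at most $J$ rectangles.

For the final partition, put $A^1=\chi Y_0$ and $A^0=\chi(Y-Y_0)$. Then
$$e^{-\mathrm itK}=A^0+A^1,\qquad |A^0|\le2,\qquad |A^1|\le1.$$
A complex function of modulus at most 1 is a combination, with unimodular coefficients, of four $[0,1]$-valued functions. Each of these is an average of indicators. The stopping rule therefore gives
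$$\big|\mathbb E[A^0\overline{A^1}g(w)g'(x)]\big|\le16\delta\qquad\text{whenever }|g|,|g'|\le1.\tag{3}$$

Let $\lambda=\mathbb E|A^1|^2$, so that $\mathbb E|A^0|^2=1-\lambda$. We have
$$\sqrt\lambda\ge|\mathbb EY|\ge\mathbb E[\chi\sin(tK)]\ge t\rho_1-t^3/6\ge t\rho_1/2.$$
Hence $m\lambda\ge2k$.

*Step 3: averaging $m$ instances.* Draw independent pairs $(w_l,x_l)$ for $l\in[m]$, and write $u=(w_l)_l$ and $v=(x_l)_l$. For signs $\tau\in\{\pm1\}^m$ to be chosen below, put
$$w_u=\frac1m\sum_l\tau_l\tilde w_l\in\mathcal C_0,\qquad x_v=\frac1m\sum_l\tau_l\tilde x_l\in\mathcal B_0,\qquad z=\langle w_u,x_v\rangle.$$
For $S\subseteq[m]$, define
$$R_S=\sum_{l,l'\in S,\ l\ne l'}\tau_l\tau_{l'}K(w_l,x_{l'}),\qquad Z_S=\prod_{l\in S}A^1(w_l,x_l)\prod_{l\notin S}A^0(w_l,x_l).$$
The sum $R_S$ collects the cross terms inside $S$. Since $m^2z=\sum_lK(w_l,x_l)+R_{[m]}$,
$$e^{-\mathrm i\omega z}=\sum_SZ_S\,e^{-\mathrm itR_{[m]}}.$$

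For $|S|\ge k$, let $S'$ consist of the $k$ smallest elements of $S$. We discard the terms with $|S|<k$, and in each remaining term we delete the cross terms inside $S'$:
$$\Phi=\sum_{|S|\ge k}Z_S\,e^{-\mathrm it(R_{[m]}-R_{S'})}.$$
We claim that, for some choice of $\tau$,
$$\mathbb E|e^{-\mathrm i\omega z}-\Phi|^2\le1/4.\tag{4}$$

The left side equals $\mathbb E|\sum_SZ_SD_S|^2$, where $D_S=1$ for $|S|<k$ and $D_S=1-e^{\mathrm itR_{S'}}$ otherwise. Expand the square.

For a term indexed by $S\ne T$, choose $l\in S\triangle T$ and condition on all pairs except the $l$-th. No cross term contains both $w_l$ and $x_l$. So $D_S\overline{D_T}$ is a sum of at most four products $g(w_l)g'(x_l)$ with unimodular factors. The $l$-th factor of $Z_S\overline{Z_T}$ is $A^0\overline{A^1}$ or its conjugate, and the other factors have total modulus at most $4^m$. By (3), the term has modulus at most $64\cdot4^m\delta$. There are at most $4^m$ such terms, so together they contribute at most $64\cdot16^m\delta=1/64$, for every $\tau$.

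For the terms with $S=T$, note that $\mathbb E|Z_S|^2=\lambda^{|S|}(1-\lambda)^{m-|S|}$. By Chebyshev's inequality, the sets with $|S|<k$ contribute
$$\Pr[\operatorname{Bin}(m,\lambda)<k]\le\frac4{m\lambda}\le\frac1{16}.$$
For the other sets, average over uniform $\tau$. The variable $Z_S$ does not depend on $\tau$, and
$$\mathbb E_\tau|D_S|^2\le t^2\,\mathbb E_\tau R_{S'}^2\le2t^2k^2=\frac18.$$
These sets therefore contribute at most $1/8$ on average. The three contributions sum to less than $1/4$. Fix a $\tau$ for which (4) holds.

*Step 4: discrepancy.* Let $\mathcal M_{uv}=\Phi(u,v)\prod_l|M_{w_lx_l}|$. Test one term of $\Phi$ against $g(u)g'(v)$, and condition on the pairs outside $S'$. Their factors in $Z_S$ have total modulus at most $2^m$.

The sum $R_{[m]}-R_{S'}$ has no term with both indices in $S'$. Its exponential is therefore a unimodular function of $(w_l)_{l\in S'}$ times a unimodular function of $(x_l)_{l\in S'}$, and it can be absorbed into $g$ and $g'$.

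What remains is $\prod_{l\in S'}\chi(w_l,x_l)Y_0(w_l,x_l)$. Expand each $Y_0$ over its rectangles. This gives at most $J^k$ tests of $M^{\otimes k}$. By Lemma 4, each is at most $\gamma_2^*(M)^k\le G^{-k}$. Summing over $S$,
$$\operatorname{disc}(\mathcal M)\le\eta:=4^mJ^kG^{-k}.$$
We take $C_{k,\rho}$ large enough that $\eta\le1/4$.

*Step 5: from the phase to a threshold.* By (4), $\mathbb E|\Phi|\le3/2$ and $|\mathbb E[\Phi e^{\mathrm i\omega z}]|\ge1/2$. Also $|\mathbb E\Phi|\le\eta\le1/4$. For $z\in[-1,1]$,
$$e^{\mathrm i\omega z}=e^{\mathrm i\omega}-\mathrm i\omega\int_{-1}^1e^{\mathrm i\omega s}\mathbf 1\{z<s\}\,ds.$$
It follows that $\int_{-1}^1|\mathbb E[\Phi\mathbf 1\{z<s\}]|\,ds\ge1/(4\omega)$.

Let $M'$ be one of $\frac12\operatorname{Re}\mathcal M$ and $\frac12\operatorname{Im}\mathcal M$, chosen so that
$$\int_{-1}^1\Big|\sum_{u,v}M'_{uv}\mathbf 1\{z_{uv}<s\}\Big|\,ds\ge\frac1{16\omega}.$$
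It satisfies $\sum|M'_{uv}|\le1$ and $\operatorname{disc}(M')\le\eta$.

Take $\sigma=\beta=1/(64\omega)$. For $M'$, the first term of (1) has integral at least $4\beta$ over $s\in[-1,1]$, and the second has integral at most $2\sigma=2\beta$. So (1) holds for some $s$. Lemma 8 gives
$$\epsilon^2n_X(\alpha,\epsilon)\ge\frac{\beta^2G^k}{6\cdot4^mJ^k}\qquad\text{for }\alpha\le\frac{\beta^2}{384}.$$
Since $\beta^2=\Omega(\rho^8k^{-10})$, this proves the lemma. $\blacksquare$

**Theorem 17.** *Let $(X_p)$ be any sequence of normed spaces with $\dim X_p=p\to\infty$. Fix $\epsilon\in(0,1]$ and put*
$$\nu(\alpha)=\limsup_{p\to\infty}\frac{\log n_{X_p}(\alpha,\epsilon)}{\log p}.$$

1. *Suppose that $\Gamma_{X_p}(\rho)\le p^{o(1)}$ for every fixed $\rho\in(0,1)$. Then $n_{X_p}(\alpha,\epsilon)=p^{1+o(1)}$ for every fixed $\alpha\le1/8$. Moreover, $p^{1+o(1)}$ players suffice for every 1-Lipschitz loss.*
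2. *Otherwise, there is $a>0$, depending on the sequence, such that for all sufficiently small $\alpha$,*
$$a\,\alpha^{-1/10}\le\nu(\alpha)\le C/\alpha.$$

*If the norms are unconditional, the first case holds exactly when $N(X_p)=p^{o(1)}$, and $\nu(\alpha)=\Theta(1/\alpha)$ in the second case.*

**Proof of Theorem 17.** Item 1 follows from Lemma 15. So does the upper bound in item 2, because $\Gamma_{X_p}\le\sqrt p$.

If the hypothesis of item 1 fails, there are $\rho\in(0,1)$ and $b>0$ with $\Gamma_{X_p}(\rho)\ge p^b$ for infinitely many $p$. For small $\alpha$, Lemma 16 applies with $k=\lfloor(c\rho^8/\alpha)^{1/10}\rfloor$. The constant $C_{k,\rho}$ does not depend on $p$, so $\nu(\alpha)\ge bk$.

Now let the norms be unconditional. If $N(X_p)=p^{o(1)}$, then Lemma 11 with $k=1$ puts us in the first case. Otherwise $N(X_p)\ge p^b$ infinitely often, for some $b>0$. Item 2 of Theorem 13 then gives $\nu(\alpha)\ge cb/\alpha$. This excludes the first case and matches the upper bound. $\blacksquare$

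**Remark 18.** Suppose that a sequence of norms admits hinge loss protocols with $F(\alpha,\epsilon)\,p^{100}$ players, for any function $F$. Theorem 17 then gives protocols with $p^{1+o(1)}$ players for all Lipschitz losses. Also, $\Gamma_X=\Gamma_{X^*}$, so exchanging the norms of the data and the parameters never changes which case holds.

For fixed $1<q<\infty$ and fixed $\alpha$, Lemmas 11 and 15 give the sharper estimate $n_{\ell_q^p}(\alpha,\epsilon)=\Theta(p/\epsilon^2)$ as $p\to\infty$. When $q\ne2$, the Banach–Mazur distance of $\ell_q^p$ from Euclidean space is a positive power of $p$. The nonlinear maps allowed in Definition 3 are therefore essential to the criterion.

## 5. Discussion

The linear dependence on dimension found by Wang, Smith and Xu extends well beyond Euclidean space. Up to $p^{o(1)}$ factors, it is the only polynomial dependence that can persist at every accuracy.

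Three limitations remain. First, the results concern sample complexity: our server searches a net and takes time exponential in $p$. Second, the lower bounds are proved for population risk, although the upper bounds also cover empirical risk. Third, for general norms there is a gap between the exponents $\alpha^{-1/10}$ and $\alpha^{-1}$. We do not know whether the latter is always correct in the second case, or whether cubes remain the only obstruction without an unconditional structure.
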